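# On hierarchies of learned templates: invariance and selectivity for all deformations from any image sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models of the ventral stream are meant to tolerate deformations of the stimulus while remaining selective. We prove that a network of template-matching and max-pooling layers does both, up to a polylogarithmic factor, when its templates are learned by a simple unsupervised rule. Images have $n$ pixels and are compared by a deformation distance which agrees, within a factor $O(\log n)$, with the total variation optical flow energy. After $t$ frames the representation expands no distance by more than $O(\log^2 n\,\log t)$. Along any image sequence, with high probability, it keeps every image at least its deformation distance away from all but $O(n^2)$ of the incoming frames. The algorithm runs in polynomial time and assumes nothing about the images. We derive an error bound for similarity learning from a single stationary sequence. We also show that no fixed representation achieves a polylogarithmic factor, and that no learned one achieves a constant factor.

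## 1 Introduction

Many architectures for object recognition alternate "**S**" units, tuned to stored templates, with "**C**" units, which pool over position and size [19] [20]. The templates are usually taken from unlabelled images, and those of one layer are combinations of those of the layer below [20] [7]. The aim is a representation which changes little when the image is deformed, and which changes appreciably otherwise.

Caponnetto, Poggio and Smale [6] expressed this aim as a problem of similarity learning. Building on the principle of slowness [8] [22] [13], they bounded the error of a representation by its "persistency" along an image sequence and its "variance" across independent images. Their bound worsens at every layer by a term which they do not estimate for any class of stimuli, and they leave aside the error due to sampling. So it does not tell whether a hierarchy which is both invariant and selective exists, or whether it can be learned.

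Later work has treated selectivity mainly for groups of transformations [21] [3], with two-sided Lipschitz bounds for finite groups [5]. For general deformations, scattering networks and convolutional kernels satisfy upper Lipschitz bounds [12] [4]. These results give no matching lower bound. They do not ensure that two images with close representations are close up to a small deformation.

More is known in one dimension, where the natural distance is the edit distance between strings of length $n$. The recursive embedding of Ostrovsky and Rabani [16] into $\ell_1$ has distortion $\exp(O(\sqrt{\log n\log\log n}))$, and the recent preprint [15] shows that this order is optimal. An embedding adapted to the data can do better on average [17] [14] [11]. The closest result known to us is that of Andoni and Nosatzki [2], who obtain polylogarithmic average distortion for strings, with the weighted Jaccard similarity as target.

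In this paper we prove a two-sided bound with a polylogarithmic gap for images. The target is $\ell_1$, so the result gives a Gaussian kernel of the kind used in [6]. The upper bound holds for all pairs of images. The lower bound is a mistake bound: it holds for every image, along an arbitrary sequence of frames, and it concerns each frame before the network has learned from it. To our knowledge no polylogarithmic bound was known for any representation of images, even on average.

In Section 2 we introduce the distance and the hierarchy. In Section 3 we describe the learning rule and state the main result, Theorem 3.1. In Section 4 we apply it to dynamic stimuli, and in Section 5 we give three lower bounds. The proofs are in the Appendix.

## 2 The deformation distance and the hierarchy of responses

The "retina" is the torus $\Omega=(\mathbb Z/L\mathbb Z)^2$, with $L=2^K$, $K\ge2$, and $n=L^2$ pixels. An image is a function $f:\Omega\to\{-1,1\}$, also regarded as a periodic function on $\mathbb Z^2$. An edge is a pair of adjacent pixels, and $|\cdot|$ is the $\ell_1$ norm on $\mathbb Z^2$. The letters $C$ and $\kappa$ denote positive absolute constants which may change from line to line.

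**Definition 2.1** *A recolouring changes one pixel and costs 1. A slide of a set $S\subset\Omega$ by a unit vector $a\in\mathbb Z^2$ replaces $f$ by any $g$ such that*

$$g(p+a)=f(p)\ \text{ for } p\in S,\qquad g=f\ \text{ outside } S\cup(S+a).$$

*It costs $|\partial S|$, the number of edges leaving $S$. The deformation distance $d(f,g)$ is the least total cost of a sequence of these operations leading from $f$ to $g$.*

Each operation can be undone at the same cost, so $d$ is a pseudometric with values in $\{0,\dots,n\}$. Translations of the whole image cost nothing.

We will compare $d$ with the total variation optical flow energy [23],

$$E(f,g)=\min_{u:\Omega\to\mathbb Z^2}\big[\mathrm{mis}(u)+\mathrm{TV}(u)\big].$$

Here $\mathrm{mis}(u)$ counts the pixels with $g(p+u(p))\ne f(p)$, and $\mathrm{TV}(u)$ is the sum of $|u(p)-u(q)|$ over all edges. The field $u$ may be discontinuous, so this energy accounts for independent motion of parts as well as smooth warps, occlusions and noise.

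We now describe the network. It has layers $j=0,\dots,K$, and whenever a layer is fixed we write $s=2^j$. A "template" of layer $j$ is an $s\times s$ array $c$ of signs. For $j\ge1$ its quadrants $c_1,\dots,c_4$ are templates of layer $j-1$, placed at offsets $o_i\in\{0,s/2\}^2$.

A "box" is a quadruple of integers $R=(x_0,x_1;y_0,y_1)$, of width $w=x_1-x_0$ and height $h=y_1-y_0$. When both are positive we identify it with $[x_0,x_1)\times[y_0,y_1)$. A "cut" at any $(x,y)\in\mathbb Z^2$ produces the four parts $R_1=(x_0,x;y_0,y),\dots,R_4=(x,x_1;y,y_1)$, ordered like the quadrants. We set

$$\ell_j(R)=4s\,\big(|w-s|+|h-s|\big),$$

and we call $R$ "regular" at layer $j$ if $\ell_j(R)<s^2$.

**Definition 2.2** *Let $e_0(f,R,p,c)=0$ if $R=\{p\}$ and $f(p)=c$, and let $e_0(f,R,p,c)=\max(1,\ell_0(R))$ otherwise. For $j\ge1$ let*

$$e_j(f,R,p,c)=\min\Big\{\max(s^2,\ell_j(R)),\ \min\sum_{i=1}^4\big[e_{j-1}(f,R_i,p_i,c_i)+s\,|p_i-p-o_i|\big]\Big\},\tag{1}$$

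*where the inner minimum is over all cuts and all $p_1,\dots,p_4\in\mathbb Z^2$. The response to $c$ on the patch $W_p=p+[0,s)^2$ is $e_j(f,p,c):=e_j(f,W_p,p,c)$.*

A small response means a good match. In terms of $\exp(-e_j)$, the sum in (1) is an "**S**" unit tuned to a conjunction of four parts, and the minimum is a "**C**" unit which takes a maximum over their positions and sizes. Recursions of this type underlie the tree distance of [1] and the matching algorithm of [18]. The boxes prevent many parts of a template from being matched to the same pixels, and this is what makes the responses stable.

We compare the responses of two images, regardless of position, by

$$\Delta_j(f,g)=s^{-2}\min_\pi\sum_{p\in\Omega}\max_c\,|e_j(f,p,c)-e_j(g,\pi p,c)|,$$

where $\pi$ ranges over the permutations of $\Omega$ and $c$ over all the templates of layer $j$.

**Proposition 2.1** *The response $e_j(f,p,c)$ is an integer between $0$ and $s^2$, computable in time polynomial in $n$. It depends only on the pixels in $W_p$, and changes by at most 1 under a recolouring. Moreover, regarding the templates of layer $K$ as images,*

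$$e_j(f,p,c)\le\sum_{i=1}^4e_{j-1}(f,p+o_i,c_i),\tag{2}$$

$$\max\{d(c,f),E(c,f)\}\le2\,e_K(f,p,c),\tag{3}$$

$$\Delta_j(f,g)\le CK\,d(f,g).\tag{4}$$

It is essential that the constant in (2) is exactly one, since any larger constant would be raised to the power $K$. The same estimates relate $d$ to the flow energy.

**Proposition 2.2** *For all images, $d(f,g)\le CK\,E(f,g)$ and $E(f,g)\le CK\,d(f,g)$.*

## 3 The learning rule and the feature mappings

The state of the network is a collection $T_j$ of stored templates for each layer. Initially $T_0=\{-1,1\}$, and every other $T_j$ contains only the constant template $+1$. The "candidates" of layer $j\ge1$ are the templates whose four quadrants lie in $T_{j-1}$. We denote their set by $\widehat T_j$. The rule below maintains $T_j\subset\widehat T_j$, so all the responses needed at one layer are computed from those of the layer below.

At time $t=1,2,\dots$ put $\beta=\lceil4\log(t+1)\rceil$. For a vector $z$ with nonnegative entries define the divisive normalization

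$$\nu(z)_c=z_c^\beta\big/\|z\|_\beta^{\beta-1},\qquad\nu(0)=0.$$

This is the rescaled Mazur map, used for embeddings of $\ell_p$ spaces in [11]. Finally let

$$r_j(f,p)=\min_{c\in T_j}e_j(f,p,c)$$

be the best response of a stored template.

**Definition 3.1** *For $1\le j\le K$ and $0\le i\le2K$ define the pooled features*

$$A_j(f)=s^{-2}\sum_{p\in\Omega}\nu\Big(\big[(r_j(f,p)-e_j(f,p,c))_+\big]_{c\in\widehat T_j}\Big),$$

$$B_i(f)=n^{-1}\sum_{p\in\Omega}\nu\Big(\big[(2^{i-2}-e_K(f,p,c))_+\big]_{c\in T_K}\Big).$$

*Stack them into vectors $A(f)$ and $B(f)$. The representation at time $t$ is $\Phi_t(f)=(16A(f),8B(f))$.*

A coordinate of $A$ is active when its candidate fits some patch better than every stored template does. Thus $A$ signals what is novel in the image, while $B$ records which familiar images it resembles.

**Definition 3.2** *On receiving the frame $F_t$, the network computes $\Phi_t(F_t)$. If $A(F_t)\neq0$, it draws one coordinate $(j,c)$ with probability proportional to $A_j(F_t)_c$ and adds $c$ to $T_j$.*

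Note that $\Phi_t$ depends only on the frames before $F_t$. We say that frame $t$ is "confused" with an image $f$ if

$$\|\Phi_t(f)-\Phi_t(F_t)\|_1<d(f,F_t).$$

**Theorem 3.1** *Let $F_1,F_2,\dots$ be any finite or infinite sequence of images. Each frame may depend on the earlier frames and draws.*

*(i) For every $t$ and all images $f$ and $g$,*

$$\|\Phi_t(f)-\Phi_t(g)\|_1\le D_t\,d(f,g),\qquad D_t=C\log^2n\,\log(t+1).$$

*(ii) For every image $f$, the expected number of frames confused with $f$ is at most $3n^2$. For $0<\delta<1$, with probability at least $1-\delta$, no image is confused with more than $7n^2+4\log(1/\delta)$ frames.*

*(iii) Evaluating $\Phi_t$ and updating the network take a number of arithmetic operations polynomial in $n$ and $t$.*

The proof rests on two observations. First, by (2) the activities of the layers telescope, and $\|A(g)\|_1$ bounds the distance from $g$ to the stored templates of the top layer, up to a constant. If it is small compared with $d(f,g)$, then $B$ separates the two images. Second, if it is large, then $A$ separates them unless most of the activity of $g$ falls on units which $f$ also activates. In that case learning from $g$ is likely to improve the fit of the network to $f$, although $f$ may never be shown. This can happen only $O(n^2)$ times.

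For independent frames we obtain a single representation which generalizes to new images.

**Proposition 3.1** *Let $F_1,\dots,F_N$ be independent samples from any distribution $\mu$ on images, and let $\overline\Phi=\frac2N(\Phi_1,\dots,\Phi_N)$. Then $\|\overline\Phi(f)-\overline\Phi(g)\|_1\le2D_N\,d(f,g)$ for all $f$ and $g$. With probability at least $1-\delta$, for every image $f$,*

$$\mu\big\{g:\|\overline\Phi(f)-\overline\Phi(g)\|_1<d(f,g)\big\}\le\frac{14n^2+8\log(1/\delta)}N.$$

Hence, for every distribution, polynomially many unlabelled images give distortion $O(\log^3n)$ outside a polynomially small fraction of pairs.

## 4 Dynamic stimuli and the error of similarity learning

We now turn to the setting of [6]. Let $\{F_t\}_{t\in\mathbb Z}$ be a stationary process, and let the images be partitioned into unknown categories. We use the persistency assumption of [13], which is Hypothesis 4.2 in [6].

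**Hypothesis 4.1** *There is a positive integer $\tau$ such that, for any subsets $U$ and $V$ of one category,*

$$\mathbb P[F_0\in U,\ F_\tau\in V]\ge\mathbb P[F_0\in U]\,\mathbb P[F_\tau\in V].$$

Replacing each coordinate $x\ge0$ by the indicator of $[0,x]$ turns the $\ell_1$ distance into a squared Hilbert distance. Therefore, for $\lambda>0$,

$$\mathcal K_t(f,g)=\exp\big(-\lambda\|\Phi_t(f)-\Phi_t(g)\|_1\big)=\langle\phi_t(f),\phi_t(g)\rangle$$

is a Gaussian kernel with a feature mapping $\phi_t$ of unit norm. Given $r>0$, we declare two images similar when $\mathcal K_t(f,g)>e^{-\lambda r}$.

The network watches one trajectory $F_1,F_2,\dots$ of the process. At an independent time $t$, uniform in $\{1,\dots,N\}$, it compares the incoming frame $F_t$ with an independent image $F'$ distributed as $F_0$. Let $\mathrm{Err}(r)$ be the probability that its answer disagrees with the categories. Let $\eta(r)$ be the probability that $F_0$ and $F'$ belong to different categories although $d(F_0,F')<r$.

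**Proposition 4.1** *Under Hypothesis 4.1,*

$$\mathbb E\|\phi_t(F_t)-\phi_t(F_{t+\tau})\|^2\le2\lambda D_N\,\mathbb E\,d(F_0,F_\tau),$$

$$\mathbb E\,\mathcal K_t(F_t,F')\le\mathbb E\,e^{-\lambda d(F_0,F')}+\frac{3n^2}N,$$

$$\mathrm{Err}(r)\le\eta(r)+\mathbb P\Big[d(F_0,F_\tau)\ge\frac r{D_N}\Big]+\frac{3n^2}N.\tag{5}$$

The first two inequalities estimate the persistency and variance terms of [6] by properties of the stimulus. Inequality (5) includes the sampling error and needs no mixing assumption. It shows that the error is small whenever different categories are farther apart, by a polylogarithmic factor, than frames at lag $\tau$.

## 5 The role of learning and of depth

Our first lower bound shows that the adaptation of the templates cannot be replaced by a better design. It is a reduction to the theorem of [15], which is not used elsewhere in the paper. Throughout this section $n$ is sufficiently large.

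**Proposition 5.1** *If a mapping $\Phi$ into $\ell_1$ satisfies $d(f,g)\le\|\Phi(f)-\Phi(g)\|_1\le D\,d(f,g)$ for all images, then $D\ge\exp(\kappa\sqrt{\log n\log\log n})$.*

So a fixed representation with a polylogarithmic Lipschitz constant confuses some image with every frame of some constant sequence. Learning, however, cannot remove the gap entirely. The following bound uses the method of Khot and Naor [10].

**Proposition 5.2** *Let $F$ and $F'$ be independent uniform images. If $\Phi$ is $D$-Lipschitz from $d$ to $\ell_1$, and $\|\Phi(F)-\Phi(F')\|_1\ge d(F,F')$ with probability at least $3/4$, then $D\ge\kappa\sqrt{\log n}$.*

Finally we ask whether a few patch sizes would suffice. Fix a set $J$ of $k\ge1$ layers. For $j\in J$ let $H_j$ be a family of at most $M$ real functions of an $s\times s$ patch, each changing by at most 1 under a recolouring. Write $f_p$ for the array which $f$ shows on $W_p$. We say that $\Phi$ "pools these units with gain $G\ge1$" if, for all $f$ and $g$,

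$$\|\Phi(f)-\Phi(g)\|_1\le G\sum_{j\in J}s^{-2}\min_\pi\sum_p\max_{h\in H_j}|h(f_p)-h(g_{\pi p})|.\tag{6}$$

The proof of Theorem 3.1 shows that $\Phi_t$ has this form, with $k=K$, $M=(t+1)^4$ and $G=C\log n\log(t+1)$.

**Proposition 5.3** *For every $J$ there is a distribution $\mu$ with the following property. If $\Phi$ satisfies (6), and $\|\Phi(F)-\Phi(F')\|_1\ge d(F,F')$ with probability at least $3/4$ for independent $F,F'\sim\mu$, then*

$$G\,k\sqrt{\log 2M}\ \ge\ \kappa\,n^{1/(4k+4)}\big/\log^{5/2}n.$$

Thus, when $G$ and $\log M$ are polylogarithmic, at least of order $\log n/\log\log n$ layers are needed, however the units are learned.

Several questions remain open. The best exponent of $\log n$ in the distortion lies between $1/2$ and $3$, and we do not know its value. The polynomial in Theorem 3.1(iii) is far too large for practical use. Our rule learns the templates while the pooling operations are given, and we do not know whether the spectral rule of [6] has a similar guarantee.

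## A Proofs

PROOF OF PROPOSITION 2.1:

We begin with three facts about boxes.

(a) *We have $e_j(f,R,p,c)\ge\ell_j(R)$, with equality if $R$ is not regular.* The triangle inequality gives $\sum_i\ell_{j-1}(R_i)\ge\ell_j(R)$ for every cut, so the inequality follows by induction. If $R$ is not regular, then $e_j\le\max(s^2,\ell_j(R))=\ell_j(R)$.

(b) *Changing one coordinate of $R$ or of $p$ by 1 changes $e_j$ by at most $4s$.* This is immediate for $j=0$. For $j\ge1$, a coordinate of $R$ changes $\ell_j(R)$ by at most $4s$. For a fixed cut it enters exactly two parts, and by induction it changes each of their terms by at most $2s$. A coordinate of $p$ changes each of the four penalties in (1) by at most $s$.

(c) *If $R$ is regular at layer $j$ and one of its parts is regular at layer $j-1$, then the four parts partition $R$. Every regular part has more than $s^2/8$ pixels.* Indeed the sides of $R$ lie in $(3s/4,5s/4)$, and those of a regular part lie in $(3s/8,5s/8)$.

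Since $\ell_j(W_p)=0$, the response is an integer between $0$ and $s^2$. Cutting $W_p$ at its centre and taking $p_i=p+o_i$ gives (2).

By (a), only regular boxes require computation. For these, only choices of cost below $s^2$ matter, so the cut lies within $O(s)$ of the box and each $p_i$ lies within $s$ of $p+o_i$. Starting from $p\in[0,L)^2$, all the coordinates which occur are therefore $O(L)$, and (1) is a dynamic program of polynomial size.

*Proof of (3).* For $s\times s$ arrays let $d_j$ be the least cost of operations confined to the square, with perimeters measured in $\mathbb Z^2$. Operations in different quadrants do not interfere, so $d_j$ is at most the sum of $d_{j-1}$ over the quadrants. For a unit vector $a$ we have $d_j(f_p,f_{p+a})\le4s$: slide all but one line of the square by $-a$, or recolour if $s=1$.

We claim that $d_j(f_p,c)\le2e_j(f,R,p,c)$ for every $R$. This is clear if $j=0$, or if the first term attains the minimum in (1), because $d_j\le s^2$. Otherwise, for the optimal cut and positions, induction gives

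$$d_j(f_p,c)\le\sum_i\big[2s|p_i-p-o_i|+d_{j-1}(f_{p_i},c_i)\big]\le2e_j(f,R,p,c).$$

For $j=K$ the array $f_p$ is a translate of $f$, and perimeters on the torus are no larger than in the plane. This proves the bound on $d$.

The same induction produces a field $u$ on $\mathbb Z^2$, vanishing off $[0,s)^2$, such that

$$\#\{z\in[0,s)^2:f(p+z+u(z))\ne c(z)\}+\mathrm{TV}(u)\le2e_j(f,R,p,c).$$

In the two trivial cases take $u=0$. Otherwise take the sum of the four fields of the quadrants, and add the constant $p_i-p-o_i$ on the $i$-th quadrant. That quadrant has perimeter $2s$, so the constant adds at most $2s|p_i-p-o_i|$ to the variation. For $j=K$, making $u$ periodic and adding the constant $p$ does not increase the variation. This proves the bound on $E$.

*Proof of (4).* Fix images $f,g$ and any field $u:\Omega\to\mathbb Z^2$. For a rectangle $R$, let $\mathrm{mis}(R)$ and $\mathrm{TV}(R)$ count only the pixels and edges inside $R$. Let $\bar u(R)\in\mathbb Z^2$ be a coordinatewise median of $u$ on $R$, so that it minimizes $\sum_{z\in R}|u(z)-v|$ over $v$.

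Join each ordered pair of pixels of $R$ by a horizontal segment followed by a vertical one. Each edge is used at most $\max(w,h)|R|$ times. Hence

$$\sum_{z\in R}|u(z)-\bar u(R)|\le\frac1{|R|}\sum_{z,z'\in R}|u(z)-u(z')|\le\max(w,h)\,\mathrm{TV}(R).\tag{7}$$

If $R_i$ is a regular part of a regular box $R$, the triangle inequality and the minimizing property of $\bar u(R_i)$ give

$$|R_i|\,|\bar u(R_i)-\bar u(R)|\le2\sum_{z\in R_i}|u(z)-\bar u(R)|.$$

By (c) and (7) it follows that

$$s\,|\bar u(R_i)-\bar u(R)|\le32\,\mathrm{TV}(R).\tag{8}$$

We claim that for every regular $R$, with $v=\bar u(R)$, and for all $p$ and $c$,

$$e_j(g,R+v,p+v,c)\le e_j(f,R,p,c)+\mathrm{mis}(R)+640j\,\mathrm{TV}(R).\tag{9}$$

For $j=0$ the box is one pixel $z$, we have $v=u(z)$, and the claim follows from the definition. Let $j\ge1$. The left side is at most $s^2$, so we may assume that the minimum for $f$ is attained at a cut and at positions $p_i$. For $g$ use the cut translated by $v$ and the positions $p_i+v_i$, where $v_i=\bar u(R_i)$ if $R_i$ is regular and $v_i=v$ otherwise.

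By (a), a part which is not regular contributes the same amount for $f$ and for $g$. For a regular part, the penalty in (1) increases by at most $s|v_i-v|$. A translation by a unit vector changes two coordinates of a box, so (b) gives

$$e_{j-1}(g,R_i+v,p_i+v_i,c_i)\le e_{j-1}(g,R_i+v_i,p_i+v_i,c_i)+4s|v_i-v|.$$

Apply the inductive hypothesis to the first term on the right. The regular parts are disjoint subsets of $R$, and by (8) the additional terms total at most $4\cdot5\cdot32\,\mathrm{TV}(R)$. This proves (9). The case $u=0$ shows that the response depends only on $W_p$ and changes by at most 1 under a recolouring.

By (b), $e_j(g,q,c)$ changes by at most $12s$ when $q$ moves by one pixel. Applying (9) to $W_p$ we obtain, for every $c$,

$$e_j(g,p+u(p),c)\le e_j(f,p,c)+\gamma(p),\tag{10}$$

where

$$\gamma(p)=\mathrm{mis}(W_p)+640j\,\mathrm{TV}(W_p)+12s\,|u(p)-\bar u(W_p)|.$$

The minimizing property of the median gives

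$$|u(p)-\bar u(W_p)|\le2s^{-2}\sum_{z\in[0,s)^2}|u(p+z)-u(p)|.$$

For each such $z$ we have $\sum_p|u(p+z)-u(p)|\le s\,\mathrm{TV}(u)$. Every pixel and every edge lies in at most $s^2$ patches. Therefore

$$s^{-2}\sum_{p\in\Omega}\gamma(p)\le\mathrm{mis}(u)+(640j+24)\,\mathrm{TV}(u).\tag{11}$$

Since permutations can be composed, $\Delta_j$ satisfies the triangle inequality. So it suffices to prove (4) for one operation. For a recolouring, the identity permutation gives $\Delta_j\le1$.

For a slide $(S,a)$, use the field $u=a\mathbf 1_S$ from $f$ to $g$, and the field $u'=-a\mathbf 1_{S+a}$ from $g$ to $f$. Both have variation $|\partial S|$. Their mismatches lie in $X=(S+a)\setminus S$ and $X'=S\setminus(S+a)$ respectively, and $|X|=|X'|\le|\partial S|$.

Let $\pi$ be a permutation which maps $X$ onto $X'$ and equals $p+u(p)$ elsewhere. For $p\notin X$ we have $\pi p+u'(\pi p)=p$. Applying (10) in both directions, with $\gamma'$ associated with $u'$, gives

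$$\max_c|e_j(f,p,c)-e_j(g,\pi p,c)|\le\gamma(p)+\gamma'(\pi p).$$

For $p\in X$ the left side is at most $s^2$. Summing and using (11), we get $\Delta_j(f,g)\le CK|\partial S|$, which completes the proof.

PROOF OF PROPOSITION 2.2:

At layer $K$ the array $f_p$ is a translate of $f$, and $e_K(f,p,f_p)=0$ by (2). Both $d$ and $E$ are unchanged when one argument is translated. For any field $u$, (3) and (10) give

$$d(f,g)\le2e_K(g,p+u(p),f_p)\le2\gamma(p).$$

Averaging over $p$ and using (11) proves the first inequality. Likewise, (3) gives $E(f,g)\le2e_K(g,\pi p,f_p)$ for every $p$ and $\pi$. Averaging over $p$ gives $E(f,g)\le2\Delta_K(f,g)$, and (4) proves the second inequality.

PROOF OF THEOREM 3.1:

At time $t$ every $T_j$ has at most $t+1$ elements. So the vectors to which $\nu$ is applied have at most $(t+1)^4\le e^\beta$ entries. Together with Proposition 2.1, this proves (iii).

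The map $\nu$ preserves supports, and

$$\|\nu(z)\|_1=\|z\|_\beta\ge\|z\|_\infty.\tag{12}$$

Along a segment, at $z\ne0$, the derivative of $\nu(z)_c$ is

$$\beta\,\frac{z_c^{\beta-1}\dot z_c}{\|z\|_\beta^{\beta-1}}-(\beta-1)\,\frac{z_c^\beta}{\|z\|_\beta^\beta}\,\big(\|z\|_\beta\big)^{\textstyle\cdot}.$$

By Hölder's inequality its $\ell_1$ norm is at most $2\beta\|\dot z\|_\beta\le2e\beta\|\dot z\|_\infty$. Since $\nu$ is continuous at $0$, we conclude that

$$\|\nu(z)-\nu(z')\|_1\le2e\beta\,\|z-z'\|_\infty.\tag{13}$$

*Invariance.* We have $|r_j(f,p)-r_j(g,q)|\le\max_{c\in T_j}|e_j(f,p,c)-e_j(g,q,c)|$. The sums defining $A_j$ and $B_i$ are unchanged by a permutation of the positions. So (13) gives

$$\|A_j(f)-A_j(g)\|_1\le4e\beta\,\Delta_j(f,g),\qquad\|B_i(f)-B_i(g)\|_1\le2e\beta\,\Delta_K(f,g),$$

even with the maxima in $\Delta_j$ restricted to $\widehat T_j$. Adding these $3K+1$ inequalities and using (4) proves (i).

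*Selectivity at a fixed time.* Fix the state of the network, and let $\rho_j(g)=s^{-2}\sum_pr_j(g,p)$. Since $T_0$ contains both colours, $\rho_0(g)=0$.

Given $p$, form the candidate whose quadrants are the best stored templates at the positions $p+o_i$. By (2) its response is at most $\sum_ir_{j-1}(g,p+o_i)$. All the vectors involved are nonnegative, so (12) gives

$$\|A_j(g)\|_1\ge s^{-2}\sum_p\Big[r_j(g,p)-\sum_ir_{j-1}(g,p+o_i)\Big]=\rho_j(g)-\rho_{j-1}(g).$$

Summing over the layers,

$$\|A(g)\|_1\ge\rho_K(g)=n^{-1}\sum_pr_K(g,p).\tag{14}$$

Suppose that $d(f,g)\ge1$. Choose $i$ so that $\theta=2^{i-2}$ satisfies $d(f,g)/8<\theta\le d(f,g)/4$. The vectors $B_i(f)$ and $B_i(g)$ have disjoint supports. Indeed, a template $c$ in both supports would have a response below $\theta$ on each image, and (3) would give $d(f,g)\le d(f,c)+d(c,g)<4\theta$. Using (12) and (14), we find

$$\|B(f)-B(g)\|_1\ge\|B_i(g)\|_1\ge\theta-\rho_K(g)\ge\frac{d(f,g)}8-\|A(g)\|_1.\tag{15}$$

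Let us say that $f$ "masks" $g$ if $A(g)\ne0$ and more than half of the mass of $A(g)$ lies on the support of $A(f)$. If $f$ does not mask $g$, then $\|A(f)-A(g)\|_1\ge\|A(g)\|_1/2$. Together with (15), this gives

$$\|\Phi_t(f)-\Phi_t(g)\|_1\ge d(f,g)\quad\text{unless } f\text{ masks } g\text{ at time } t.\tag{16}$$

The same holds trivially when $d(f,g)=0$.

*The number of confusions.* Fix $f$ and consider the potential

$$V(f)=\sum_{j=1}^K\sum_{p\in\Omega}r_j(f,p).$$

It is an integer between $0$ and $n\sum_j4^j\le\frac43n^2$. It never increases, because templates are never removed.

Let $I_t$ be the indicator that a coordinate $(j,c)$ is drawn at time $t$ and lies in the support of $A(f)$. In that case $e_j(f,p,c)<r_j(f,p)$ for some $p$, so storing $c$ lowers $V(f)$ by at least 1. Hence

$$\sum_tI_t\le\tfrac43n^2.\tag{17}$$

Let $X_t$ be the indicator that $f$ masks $F_t$ at time $t$. Conditionally on the past and on $F_t$, Definition 3.2 gives $\mathbb P[I_t=1]\ge X_t/2$. So $\mathbb E\sum_tX_t\le\frac83n^2$, and by (16) this proves the first part of (ii).

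Under the same conditioning,

$$\mathbb E\,e^{-I_t}\le1-(1-e^{-1})X_t/2\le e^{-X_t/4}.$$

Thus $\exp\sum_{t'\le t}(X_{t'}/4-I_{t'})$ is a nonnegative supermartingale with initial value 1. By the maximal inequality and (17), for every $x>0$,

$$\mathbb P\Big[\sum_tX_t>\tfrac{16}3n^2+4x\Big]\le e^{-x}.$$

Take $x=n\log2+\log(1/\delta)$ and a union bound over the $2^n$ images. Since $\frac{16}3n^2+4n\log2\le7n^2$, the proof is complete.

PROOF OF PROPOSITION 3.1:

The Lipschitz bound follows from Theorem 3.1(i). Let $m_t(f)$ be the $\mu$-measure of the images which $f$ masks at time $t$. Conditionally on the past alone, $\mathbb P[I_t=1]\ge m_t(f)/2$. The supermartingale argument above therefore applies with $m_t(f)$ in place of $X_t$. With probability at least $1-\delta$ it gives

$$\sum_{t\le N}m_t(f)\le7n^2+4\log(1/\delta)\quad\text{for all } f.$$

By (16), $\|\overline\Phi(f)-\overline\Phi(g)\|_1<d(f,g)$ requires that $f$ mask $g$ at more than $N/2$ of the times. By Markov's inequality these $g$ have measure at most $\frac2N\sum_tm_t(f)$.

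PROOF OF PROPOSITION 4.1:

We have $\|\phi_t(f)-\phi_t(g)\|^2=2(1-\mathcal K_t(f,g))\le2\lambda D_N\,d(f,g)$, and stationarity gives the first inequality.

Condition on $F'$ and apply Theorem 3.1(ii). Since $t$ is uniform, frame $t$ is confused with $F'$ with probability at most $3n^2/N$. Outside this event $\mathcal K_t(F_t,F')\le e^{-\lambda d(F_t,F')}$. The pair $(F_t,F')$ has the law of $(F_0,F')$, so the second inequality follows.

If images of different categories are declared similar, then either they are confused or their distance is less than $r$. This has probability at most $3n^2/N+\eta(r)$.

If images of one category are declared dissimilar, then their distance is at least $r/D_N$. For $f$ and $g$ in one category, Hypothesis 4.1 gives

$$\mathbb P[F_t=f,\ F'=g]\le\mathbb P[F_0=f,\ F_\tau=g].$$

Summing over the pairs in one category at distance at least $r/D_N$ gives the remaining term of (5).

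PROOF OF PROPOSITION 5.1:

We use the following result of [15]. For all sufficiently large $m$ there is $l\le m$ such that every embedding into $\ell_1$ of the binary strings of length $l$, with the edit distance $\mathrm{ed}$, has distortion at least $\exp(\kappa\sqrt{\log m\log\log m})$.

Take $m=L/16$. Extend a string $x\in\{-1,1\}^l$ by $-1$ on $[l,L/2)$ and by $+1$ on $[L/2,L)$. Let $f^x$ be the image all of whose rows equal this extension. We show that

$$\frac L{16}\,\mathrm{ed}(x,y)\le E(f^x,f^y)\le CL\,\mathrm{ed}(x,y).\tag{18}$$

For the upper bound, take an optimal alignment of $x$ and $y$. On every row, displace each aligned letter by its offset, give a deleted letter the preceding offset, and leave the padding fixed. Each row has $O(\mathrm{ed}(x,y))$ mismatches and variation.

For the lower bound, take an optimal field. Choose a row on which the mismatches and the variation of the horizontal component $u$ total $b\le E(f^x,f^y)/L$. If $b\ge l$ then $\mathrm{ed}(x,y)\le b$, so assume $b<l\le L/16$. Subtracting a multiple of $L$, we may assume that $u_0=u(0)$ lies in $(-L/2,L/2]$. On the whole row $|u-u_0|\le b$.

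If $u_0>2b$, then more than $b$ positions $p\in[L/16,L/2)$ satisfy $p+u_0\in[L/2+b,L-b)$. If $u_0<-2b$, then more than $b$ positions $p\in[L/2,L)$ satisfy $p+u_0\in[L/16+b,L/2-b)$. All these positions would be mismatches. Hence $|u|\le3b$ on the row.

From $[0,l)$ discard the mismatches, and the at most $6b$ positions which are mapped outside $[0,l)$. Discard also the positions at which $p+u(p)$ fails to exceed all its earlier values. Their number is at most the sum of the downward jumps of $u$, which is at most $b$. What remains is a common subsequence of $x$ and $y$ of length at least $l-8b$. So $\mathrm{ed}(x,y)\le16b$, and (18) is proved.

By (18) and Proposition 2.2, the map $x\mapsto\Phi(f^x)$ embeds the edit distance with distortion at most $CD\log^2n$. The claim follows from the quoted result.

PROOF OF PROPOSITION 5.2:

The theorem of Kahn, Kalai and Linial [9] states that a Boolean function $\psi$ of $n$ uniform bits has a bit whose flip changes $\psi$ with probability at least $\kappa\,\mathrm{Var}(\psi)\log n/n$. If $\psi$ is invariant under the translations of $\Omega$, all the bits have this property.

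Since $d$ vanishes between translates, the level sets of the coordinates of $\Phi$ are translation invariant. Apply the theorem to their indicators, integrate over the levels, and sum over the coordinates. One flip changes $\Phi$ by at most $D$, so

$$\mathbb E\|\Phi(F)-\Phi(F')\|_1\le CDn/\log n.$$

It remains to prove that $d(F,F')\ge\kappa n/\sqrt{\log n}$ with probability at least $3/4$.

Follow a sequence of operations of total cost at most $b$ leading from $f$ to $g$. Record for each pixel its origin in $f$, giving no origin to recoloured and vacated pixels. Call an edge intact if its endpoints have origins in the same relative position, and broken otherwise. A recolouring adds at most 4 broken edges. After a slide, the edges inside $S+a$ and those outside $S\cup(S+a)$ inherit their status from distinct earlier edges, and there are at most $5|\partial S|$ other edges. So $g$ has at most $5b$ broken edges.

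On each connected component of intact edges with more than one pixel, $g$ agrees with a translate of $f$. A component with $m\le8\log_2n<L$ pixels meets at least $\sqrt m$ rows or at least $\sqrt m$ columns, and fills none. Hence at least $\sqrt m$ broken edges leave it. These small components therefore contain at most $10b\sqrt{8\log_2n}$ pixels in all.

Given $f$, the image $g$ is determined by its broken edges, its values on the small components, and one translation for each large component. The translations take at most $n/8$ bits. For $b=\kappa n/\sqrt{\log n}$, the broken edges take $o(n)$ bits and the small components take at most $C\kappa n$ bits. For small $\kappa$, at most $2^{n/2}$ images are thus within distance $b$ of $f$. This completes the proof.

PROOF OF PROPOSITION 5.3:

Add $1$ and $L$ to the patch sizes of $J$. Two consecutive sizes have ratio at least $L^{1/(k+1)}$. So there are powers of two $b$ and $q$, with $q\ge\frac12n^{1/(4k+4)}$ and $qb\le L$, such that every size satisfies $s\le b/q$ or $s\ge qb$. Tile $\Omega$ by blocks of side $b$, and let $\mu$ colour the blocks with independent uniform signs.

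We first bound the expectation of each term of (6). Let $s\le b/q$. Match the blocks of $F$ with those of $F'$, respecting colours as far as possible, and let $\pi$ translate each block onto its partner. The expected number of blocks matched with the wrong colour is at most $L/b$. At most $2n/q$ patches cross the boundary of a block. Each patch contributes at most $s^2$ to the sum over $p$, so the term has expectation at most $bL+2n/q\le3n/q$.

Let $s\ge qb$, and take for $\pi$ the identity. The difference $h(F_p)-h(F'_p)$ has mean zero. It depends on at most $8(s/b)^2$ independent signs, each of which changes it by at most $b^2$. By the bounded differences inequality and a union bound, the expected maximum of its absolute value over $H_j$ is at most $Csb\sqrt{\log2M}$. Altogether,

$$\mathbb E\|\Phi(F)-\Phi(F')\|_1\le CGk\,\frac nq\sqrt{\log2M}.\tag{19}$$

Next we bound $d(F,F')$ from below. Let $m$ be the power of two with $4\log_2n\le m^2<16\log_2n$. If $q<m$ the assertion is trivial, so assume $q\ge m$, which implies $mb\le L$.

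Suppose that a field $u$ from $F$ to $F'$ has energy at most $\varepsilon n$, where $\varepsilon=1/(200m^3)$. In the tiling of $\Omega$ by squares of side $mb$, some square $Q$ has $\mathrm{mis}(Q)+\mathrm{TV}(Q)\le\varepsilon m^2b^2$. Put $v=\bar u(Q)$. By (7), the number of pixels of $Q$ which are mismatched or satisfy $|u-v|>b/8$ is at most $9\varepsilon m^3b^2<b^2/16$.

For each block $U\subset Q$, the translate $U+v$ meets some block $U'$ in a rectangle with both sides at least $b/2$. We can choose the offset from $U$ to $U'$ to be the same for all $U$. Remove a border of width $\lfloor b/8\rfloor$ from this rectangle. There remain at least $b^2/16$ pixels $z\in U$ for which $|u(z)-v|\le b/8$ implies $z+u(z)\in U'$. At least one of them is not exceptional, so the colour of $F$ on $U$ equals that of $F'$ on $U'$.

Thus an $m\times m$ pattern of blocks occurs in both images. This has probability at most $n^22^{-m^2}\le n^{-2}$. By Proposition 2.2, with probability at least $3/4$,

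$$d(F,F')\ge\kappa\,\frac n{m^3K}\ge\kappa\,\frac n{\log^{5/2}n}.$$

By the assumption on $\Phi$, the same lower bound holds for $\|\Phi(F)-\Phi(F')\|_1$ with probability at least $1/2$. Comparing with (19) completes the proof.
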